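\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Fa}{Fa}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\Anc}{Anc}
\DeclareMathOperator{\Des}{Des}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\opt}{opt}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}

\title{A Sensitivity Theorem for Targeted Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

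\begin{abstract}
Targeted causal discovery uses interventions to answer a particular question about a causal graph without recovering the whole graph. Guarantees have so far been proved one question at a time. We characterize the cost of all questions at once, up to a polynomial and one logarithmic factor.

A question is any function on a Markov equivalence class of DAGs on $n$ vertices. Its \emph{sensitivity} $\sigma$ is the largest number of vertex-disjoint covered edges in one DAG such that reversing any one of them changes the answer. We prove that $\sigma/3$ atomic interventions are necessary and $O(\sigma^6\log(2\sigma)\log n)$ suffice in expectation. We also prove that a question whose answer can always be verified with $k$ interventions can be answered with $O(k^2\log n)$, and that this bound is tight. Both upper bounds fail for deterministic algorithms. The main tool is an \emph{online Meek separator}, which spends one intervention per step. It also gives $O(\log n)$-competitive algorithms for learning any collection of single-variable causal effects or ancestral relations, and for matching means, higher moments or entire distributions.
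\end{abstract}

\section{Introduction}\label{sec:intro}

Observational data generally determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class. The remaining orientations have to be learned from interventions, and much work has gone into minimizing their number \cite{SKDV15,SMG20,CSB22}. An experimenter, however, often needs only one feature of the graph. \emph{Targeted causal discovery} asks how many interventions that feature requires.

Two targets have received particular attention: the orientations of given edges, known as subset search \cite{CS23}, and the shift intervention that produces a given mean, known as causal mean matching \cite{ZSU21}. Shiragur, Zhang and Uhler \cite{SZU23} obtained polylogarithmic competitive ratios for both. Their tool was the \emph{Meek separator}, a small set of interventions that leaves only small unoriented components. They suggested that it should lead to near-optimal methods for many other targets. This raises a general problem: \emph{which causal questions can be answered with few interventions?}

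\medskip\noindent\textbf{Causal Questions.}
We allow a question to be an arbitrary function of the DAG. It may ask whether one gene is upstream of another, which variable has the most descendants, or which perturbation maximizes an outcome. We assume no structure in the function.

\medskip\noindent\textbf{Sensitivity.}
There is one evident obstruction to answering a question cheaply. Reversing a covered edge gives an equivalent DAG, and only an intervention on an endpoint of that edge can detect the change. If a DAG has many disjoint covered edges, each of which affects the answer, then many interventions are needed. We show that this local obstruction is the only one, up to a polynomial and a factor $\log n$.

\medskip\noindent\textbf{Contributions.}
We work in the setting of \cite{CSB22,CS23,SZU23}, with no latent variables, a known equivalence class and noiseless atomic interventions.
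\begin{itemize}
\item We prove a sensitivity theorem for Markov equivalence classes. In particular, a family of questions can be answered with polylogarithmically many interventions if and only if its sensitivity is polylogarithmic.
\item We determine the largest gap between verifying an answer and finding it. If $k$ interventions always suffice to verify, then $O(k^2\log n)$ suffice to find, and sometimes this many are needed.
\item We construct an online Meek separator and derive $O(\log n)$-competitive algorithms for causal effects, ancestral relations and causal matching. This includes matching beyond the mean, which was left open in \cite{ZSU21,SZU23}.
\end{itemize}

\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes notation and reviews earlier work, and Section~\ref{sec:results} states the results. Section~\ref{sec:online} constructs the online Meek separator, which Section~\ref{sec:search} applies to arbitrary questions. Section~\ref{sec:sens} completes the sensitivity theorem. The appendices prove the preliminary lemmas, the lower bounds and the applications.

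\section{Preliminaries and Related Work}\label{sec:prelim}

\subsection{Basic Graph Definitions}

All graphs have vertex set $V$, with $|V|=n\ge2$. In a DAG $G$, the parents, children, ancestors and descendants of $v$ are $\Pa(v)$, $\Ch(v)$, $\Anc(v)$ and $\Des(v)$, with a subscript when the DAG needs naming. Square brackets include $v$ itself, and $\Anc[S]=\bigcup_{v\in S}\Anc[v]$. We put $\Fa(v)=\Pa(v)\cup\{v\}$. Connectivity refers to the skeleton, and $N(S)$ is the set of vertices outside $S$ that have a neighbor in $S$. For a weight function $c$ we write $c(S)=\sum_{v\in S}c(v)$.

A DAG is \emph{moral} if every parent set is a clique, that is, if it has no v-structure. The next lemma collects standard facts (compare \cite{CS23}). It is proved in Appendix~\ref{app:prelim}, together with Lemmas~\ref{lem:moves} and~\ref{lem:vanish}.

\begin{lemma}[Moral DAGs]\label{lem:moral}
Let $G$ be a moral DAG with skeleton $H$.
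\begin{enumerate}
\item[(a)] $\Des[v]$ is the connected component of $v$ in $H-\Pa(v)$. Thus a connected set that avoids $\Pa(v)$, and meets or is adjacent to $\Des[v]$, lies in $\Des[v]$.
\item[(b)] Every nonempty connected set $S$ contains a unique vertex $\tp(S)$ with $S\subseteq\Des[\tp(S)]$.
\item[(c)] Each set $\Anc[v]$ is totally ordered by ancestry. Hence ancestry defines a rooted forest with one tree for each connected component of $H$. If $u$ is a child of $w$ in this forest, then $w\in N(\Des[u])=\Pa(u)\subseteq\Fa(w)$.
\end{enumerate}
\end{lemma}

\subsection{Graphical Concepts in Causal Models}

Fix a Markov equivalence class $\cM$, the set of all DAGs with a given skeleton and given v-structures. An edge $u\to v$ is \emph{covered} if $\Pa(v)=\Fa(u)$.

\begin{proposition}[Chickering \cite{Chi95}]\label{prop:chick}
Reversing one edge of $G\in\cM$ gives a member of $\cM$ if and only if the edge is covered. For $G,G'\in\cM$, the edges on which they differ can be reversed one at a time, once each, so that each is covered when it is reversed.
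\end{proposition}

For an edge set $X$, let $V(X)$ be its set of endpoints and let $G^X$ be $G$ with $X$ reversed. We call $X$ a \emph{move} at $G$ if $G^X\in\cM$. Moves and edges are called \emph{disjoint} if they share no vertex. Put
\[
D(G,G')=\{v:\Pa_G(v)\ne\Pa_{G'}(v)\},
\]
so that $D(G,G^X)=V(X)$.

\begin{lemma}[Moves]\label{lem:moves}
A union of pairwise disjoint moves at $G$ is a move at $G$. Each connected component of a move at $G$ is a move at $G$.
\end{lemma}

\subsection{Interventions and Verifying Sets}

The class $\cM$ is known and $G\in\cM$ is hidden. An intervention on $v$ reveals the orientations of the edges at $v$, or equivalently $\Pa_G(v)$. After interventions on the vertices of $I$, the \emph{current class} is $\{G'\in\cM:D(G,G')\cap I=\varnothing\}$. Its essential graph directs the edges on which all its members agree and leaves the others undirected. We call the vertex sets of the connected components of the undirected part the \emph{current components}. Intervened vertices are singleton components, and further interventions refine the components.

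\begin{proposition}[\cite{HB12}; Theorem 7 of \cite{CS23}]\label{prop:ess}
The essential graph of the current class can be computed in polynomial time and has the following properties.
\begin{enumerate}
\item[(a)] The components can be ordered so that every directed edge goes from an earlier component to a later one.
\item[(b)] The current class consists exactly of the graphs obtained by orienting each component, independently, as a moral DAG.
\item[(c)] All vertices of a component have the same parents outside it.
\end{enumerate}
\end{proposition}

\begin{definition}[Questions and their complexity]
A \emph{question} is a function $f$ from $\cM$ to any set.
\begin{itemize}
\item A set $U\subseteq V$ \emph{verifies} $f$ at $G$ if it meets $D(G,G')$ whenever $f(G')\neq f(G)$. The least size of such a set is $\nu(G,f)$, and the \emph{verification number} is $\nu(f)=\max_G\nu(G,f)$.
\item The fractional version $\nu^*(G,f)\le\nu(G,f)$ is the least value of $c(V)$ over all $c:V\to\mathbb{R}_{\ge0}$ such that $c(D(G,G'))\ge1$ whenever $f(G')\ne f(G)$.
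\item The \emph{sensitivity} $\sigma(f)$ is the maximum, over $G\in\cM$, of the size of a set of pairwise disjoint covered edges $e$ of $G$ with $f(G^e)\ne f(G)$.
\item $\opt(f)$ is the least worst-case expected number of interventions of an adaptive randomized algorithm that always outputs $f(G)$. If error probability $1/3$ is allowed on each $G$, we write $\opt_{1/3}(f)$.
\end{itemize}
\end{definition}

Expectations are over the coins of the algorithm, with $G$ fixed in advance.

By Proposition~\ref{prop:ess} with $I=\varnothing$, deleting the edges whose direction is common to all of $\cM$ identifies $\cM$ with the set of moral DAGs on the remaining skeleton $H$. This preserves covered edges, the sets $D(G,G')$, the current components, and ancestry within a component. We therefore assume that \emph{all DAGs in $\cM$ are moral} in Sections~\ref{sec:online}--\ref{sec:sens}.

\subsection{Boolean Query Complexity}\label{sec:boolean}

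When the skeleton is a perfect matching, each edge is a free bit and an intervention reads one bit. The measures above are then the certificate complexity, sensitivity and randomized query complexity of a function on the Boolean cube \cite{BdW02}. We use the following theorem.

\begin{proposition}[Huang \cite{Hua19}]\label{prop:huang}
Suppose that $h:\{0,1\}^m\to\{0,1\}$ changes value under at most $s$ single-bit flips at every input. Then the multilinear polynomial representing $h$ has degree at most $s^2$.
\end{proposition}

For $g:\cM\to\{0,1\}$ and pairwise disjoint moves $X_1,\dots,X_m$ at $G$, define the mixed difference
\[
\partial g(G;X_1,\dots,X_m)=\sum_{S\subseteq[m]}(-1)^{m-|S|}\,g\big(G^{\bigcup_{i\in S}X_i}\big).
\]

\begin{lemma}[Vanishing differences]\label{lem:vanish}
If $m>\sigma(g)^2$, then $\partial g(G;X_1,\dots,X_m)=0$.
\end{lemma}

On the cube, decision tree depth is at most the square of certificate complexity \cite{BdW02} and is $O(s^6)$ \cite{Mid04,Hua19}. Dafni et al.\ \cite{DFL21} proved polynomial relations of this kind on the symmetric group and other domains, with queries that read single entries. Hu, van Melkebeek and Morgan \cite{HMM22} used sensitivity to adjacent transpositions for lower bounds on comparisons.

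The polynomial relations of \cite{BdW02,DFL21} hold for deterministic algorithms, and in that form they are false for interventions. Let $f(G)$ be the source of a complete DAG. Then $\sigma(f)=\nu(f)=1$. Yet a deterministic algorithm needs $n-1$ interventions, since an adversary can place each intervened vertex after all the untouched ones \cite{ZSU21,CS23}.

\section{Results}\label{sec:results}

The results hold for every Markov equivalence class, and all implied constants are absolute.

\begin{theorem}[Sensitivity theorem]\label{thm:main}
Let $f$ be a nonconstant question and let $\sigma=\sigma(f)$. Then
\[
\sigma/3\;\le\;\opt_{1/3}(f)\;\le\;\opt(f)\;\le\;O\big(\sigma^6\log(2\sigma)\log n\big),
\]
and $\sigma\le\nu(f)\le O\big(\sigma^6\log(2\sigma)\big)$.
\end{theorem}

For the question $f(G)=G$, Choo, Shiragur and Bhattacharyya \cite{CSB22} showed that the verifying sets are the vertex covers of the covered edges. Theorem~\ref{thm:main} shows that covered edges govern both verification and search for every question. The exponent $6$ is the one that \cite{Mid04,Hua19} give in the special case of the Boolean cube.

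The search bound comes from the following guarantee, which compares the algorithm with the verification cost of the true DAG. It applies to any number of questions asked together.

\begin{theorem}[Search versus verification]\label{thm:search}
Let $f=(f_1,\dots,f_m)$ be a tuple of questions, and put $d=\max_i\min\{2\nu(f_i),\sigma(f_i)^2\}$. There is a randomized algorithm that always outputs $f(G)$ and, for every $G\in\cM$, performs
\[
O\big(d\cdot\nu^*(G,f)\cdot\log n\big)
\]
interventions in expectation. In particular, every question satisfies $\opt(f)=O(\nu(f)^2\log n)$.
\end{theorem}

The next result shows that the last bound is tight. It also shows that the factor $\log n$ in Theorem~\ref{thm:main} is needed and that the exponent in its search bound cannot be below $3$.

\begin{theorem}[Lower bounds]\label{thm:lower}
For all large $n$ and all $1\le k\le n^{1/3}$, there is a question with $\nu(f)\le k$ and $\opt_{1/3}(f)=\Omega(k^2\log n)$. There are also questions of arbitrarily large sensitivity $\sigma$ with $\opt_{1/3}(f)\ge\sigma^{3-o(1)}\log n$.
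\end{theorem}

\noindent\textbf{Online Meek Separator.}
A \emph{request} is a set $\cK$ of cliques, where each $F\in\cK$ lies in a current component $C(F)$ with at least two vertices. The request points to the hidden set
\[
A_G(\cK)=\bigcup_{F\in\cK}\big(\Anc_G[F]\cap C(F)\big).
\]

\begin{theorem}[Online Meek separator]\label{thm:online}
Algorithm~\ref{alg:online} answers each request with one intervention. Fix $G$ and a function $c:V\to\mathbb{R}_{\ge0}$, both unknown to the algorithm. Suppose that requests are issued adaptively, and that each satisfies $|\cK|\le d$ and $c(A_G(\cK))\ge1$. Then each request takes polynomial time, and the expected number of requests is $O(d\cdot c(V)\cdot\log n)$.
\end{theorem}

The separator of \cite{SZU23} halves a component with $O(\log\omega)$ expected interventions, where $\omega$ is the clique number. Applying it recursively costs $\log n\log\omega$. We keep its idea of a random pivot in a separating clique, but we split a weight that is learned from the requests. A single pivot then makes constant progress.

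\medskip\noindent\textbf{Causal Effects and Ancestral Relations.}
In the applications, the observational distribution $P$ is known and positive.

\begin{corollary}\label{cor:effects}
Let $f$ be any list of edge orientations, ancestral relations, and interventional distributions $P(\,\cdot\mid\mathrm{do}(x_S))$ with $|S|\le r$, where $r\ge1$. Then $f(G)$ can be found with $O(r\log n)\cdot\nu(G,f)$ expected interventions.
\end{corollary}

For edge orientations alone the algorithm runs in polynomial time. This special case is the subset search bound of \cite{SZU23} without its factor $\log\omega$.

\medskip\noindent\textbf{Causal Matching.}
We consider two forms of the problem. In \emph{joint matching} we are given a positive distribution $Q$ that factorizes according to $G$. The matching intervention changes the mechanisms at $I^*=\{v:Q(v\mid\Pa(v))\ne P(v\mid\Pa(v))\}$.

In \emph{marginal matching} each variable has a set of acceptable marginal laws, such as those with prescribed first $r$ moments. The matching intervention visits the vertices in a topological order. It leaves $v$ alone if the marginal of $v$ is acceptable at that point. Otherwise it makes the marginal acceptable by changing the mechanism of $v$. The change follows a given rule that depends only on $v$, $\Pa(v)$ and the law of $\Fa(v)$ at that point. Here $I^*$ is the set of changed vertices. With means as targets and shifts as the rule, this is the problem of \cite{ZSU21,SZU23}.

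\begin{corollary}\label{cor:match}
In both forms, the matching intervention can be found with $O(|I^*|\log n)$ expected interventions.
\end{corollary}

The earlier bound was $O(|I^*|\log n\log\omega)$, for means only \cite{SZU23}.

\section{Algorithm for Online Meek Separator}\label{sec:online}

Fix any known reference DAG $G_0\in\cM$. In this section, a subscript $0$ refers to $G_0$ and unsubscripted notation refers to the hidden DAG $G$.

A \emph{label} is a triple $(v,x,z)\in V^3$, said to be \emph{located} at $v$. It is \emph{true} if
\[
x=\tp_0(\{v\}\cup\Ch(v))\quad\text{and}\quad z=\tp_0(\Des[v]),
\]
and \emph{false} otherwise. Each vertex has exactly one true label. It records how far up the reference DAG the children and the descendants of that vertex reach. For a clique $F$ in a current component $C(F)$, define the known set
\[
R(F)=\{(v,x,z): v\in C(F),\ z\in\Anc_0[F]\}.
\]
If $v\in\Anc[F]$, then $\Des[v]$ meets $F$, so $\tp_0(\Des[v])\in\Anc_0[F]$. Therefore
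\begin{equation}\label{eq:true}
R(F)\text{ contains the true label of every vertex of }\Anc[F]\cap C(F).
\end{equation}

\subsection{Splitting with One Intervention}

\begin{lemma}[Splitting]\label{lem:split}
Let $\mu$ be nonnegative weights on $R(F)$ with total $m>0$. In polynomial time one can sample a vertex $y$, intervene on it, and delete some labels, each of which is false or located at $y$, with the following guarantee. With probability at least $1/4$, the remaining labels of $R(F)$ located in any one new component weigh at most $\frac{79}{80}m$.
\end{lemma}

\begin{proof}
Scale so that $m=1$. For $S\subseteq V$, let $\mu(S)$ be the weight of the labels located in $S$. We always delete the labels located at $y$. By Lemma~\ref{lem:moral}(a), the intervention reveals $\Des[y]$, so it orients every edge between $\Des[y]$ and its complement. Hence each new component other than $\{y\}$ either lies in $\Des(y)$ or avoids $\Des[y]$. Say that a component \emph{misses} $\delta$ if the remaining labels located in it weigh at most $1-\delta$.

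\medskip\noindent\emph{Gates.}
Let $K$ be a clique, and let $\preceq$ be its order in $G$. Let $Z_1,Z_2,\dots$ be disjoint, pairwise nonadjacent connected sets outside $K$, called \emph{pieces}. A \emph{gate} of $v\in Z_i$ is any vertex of $N(Z_i)\cap K$, and the gate of $v\in K$ is $v$. For $y\in K$, the clique $\Pa(y)$ meets at most one piece. So Lemma~\ref{lem:moral}(a) gives:
\begin{equation}\label{eq:gate}
\text{outside at most one piece, every vertex that has a gate $\gamma\succeq y$ lies in $\Des[y]$.}
\end{equation}

\noindent\emph{The gate step.}
Suppose that $R'\subseteq R(F)$ consists of labels located in $K$ or in pieces, with weight at most $\beta$ in each piece. Suppose also that each $\theta=(v,x,z)\in R'$ is assigned a gate $\gamma(\theta)$ of $v$ such that
\begin{equation}\label{eq:sound}
\text{if $\theta$ is true, then }\gamma(\theta)\in\Des[v].
\end{equation}
Draw a label from $R'$ in proportion to its weight, and intervene on its gate $y$. Delete every $\theta\in R'$ that is located in $\Des(y)$ and has $\gamma(\theta)\preceq y$. Both conditions are observable. Such a label is false, since otherwise \eqref{eq:sound} would give a directed cycle.

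With probability at least $1/2$, both $\{\theta:\gamma(\theta)\preceq y\}$ and $\{\theta:\gamma(\theta)\succeq y\}$ weigh at least $\mu(R')/4$. A component inside $\Des(y)$ retains no label of the first set. By \eqref{eq:gate}, a component that avoids $\Des[y]$ holds weight at most $\beta$ from the second. So, with probability at least $1/2$, every new component misses $\mu(R')/4-\beta$.

\medskip
We now look at the subtrees $\Des_0[w]$ of the forest of $G_0$. Call one \emph{balanced} if its weight lies in $[1/10,9/10]$. If there is a balanced subtree, fix one and call it $B$.

\medskip\noindent\emph{Case 1: $B$ exists and $\mu(N(B))\ge1/20$.}
The set $K=N(B)$ is a parent set in $G_0$, so it is a clique. Apply the gate step to the labels located in $K$, with no pieces and $\beta=0$. With probability at least $1/2$, every new component misses $1/80$.

\medskip\noindent\emph{Case 2: $B$ exists and $\mu(N(B))<1/20$.}
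Then weight at least $1/20$ lies outside $B\cup N(B)$. Let $w$ be a lowest vertex of the subtree $B$ with $\mu(\Des_0[w])>\mu(B)/2$, and put $K=\Fa_0(w)\cap B$. Take as pieces the connected components of $H[B]-K$. By Lemma~\ref{lem:moral}(c), each piece is the subtree of a forest child of $w$ or avoids $\Des_0[w]$. So each weighs at most $\mu(B)/2$. As $B$ is connected, we can fix a gate for every vertex of $B$. Draw a vertex of $B$ in proportion to its weight, and intervene on its gate $y$.

With probability at least $1/4$, the vertices whose gate is $\succeq y$ weigh at least $\frac34\mu(B)$. Then \eqref{eq:gate} gives $\mu(B\cap\Des[y])\ge\mu(B)/4\ge1/40$. A new component that avoids $B\cap\Des[y]$ therefore misses $1/40$.

Consider a new component $C'\neq\{y\}$ that meets $B\cap\Des[y]$, and let $s=\tp(C')$. Since $C'\subseteq\Des(y)$, we have $y\notin\Des[s]$. Thus the connected set $B$ meets $\Des[s]$ without lying in it. By Lemma~\ref{lem:moral}(a), $B$ contains a parent of $s$. This parent is outside $C'$, so it is a parent of all of $C'$ by Proposition~\ref{prop:ess}(c). Hence $C'\subseteq B\cup N(B)$, and $C'$ misses $1/20$.

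\medskip\noindent\emph{Case 3: there is no balanced subtree.}
All the weight lies in one tree, because $C(F)$ is connected. Let $w$ be a lowest vertex with $\mu(\Des_0[w])>9/10$. Put $K=\Fa_0(w)$, and take as pieces the subtrees of the forest children of $w$. Each weighs less than $\beta=1/10$, and at most one meets the clique $F$. Let $R'$ consist of the labels located at $w$ or in a piece that avoids $F$. Then $\mu(R')>8/10$.

Labels located at $w$ have gate $w$. For $\theta=(v,x,z)\in R'$ with $v$ in a piece $Z$, recall that $w\in N(Z)\subseteq K$, and choose $\gamma(\theta)$ by the first rule that applies:
\begin{enumerate}
\item[(i)] if $x\in N(Z)$, take $x$;
\item[(ii)] if some vertex of $N(Z)$ is not adjacent to $v$, take such a vertex;
\item[(iii)] take $w$.
\end{enumerate}
To check \eqref{eq:sound}, let $\theta$ be true. Under rule (i), the gate is a child of $v$. Otherwise $x\in Z$, because $x$ is equal or adjacent to $v$. The set $Z$ is closed under descendants in $G_0$, so $\Ch(v)\subseteq\Des_0[x]\subseteq Z$. For the same reason $z\notin Z$, since $z\in\Anc_0[F]$ and $Z$ avoids $F$.

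The connected set $\Des[v]$ contains $v\in Z$ and $z\notin Z$, so it contains some $y_0\in N(Z)$. This is a descendant of $v$ but not a child, so it is not adjacent to $v$, and rule (ii) applies. The chosen gate is not a parent of $v$, and it is equal or adjacent to $y_0$. By Lemma~\ref{lem:moral}(a), it lies in $\Des[v]$. This proves \eqref{eq:sound}.

After the gate step, with probability at least $1/2$, every new component misses $2/10-1/10$.
\end{proof}

\subsection{Doubling Algorithm}

The weights are chosen by multiplicative updates, as in online set cover \cite{AAA09}.

\begin{algorithm}[ht]
\caption{Online Meek separator}\label{alg:online}
\begin{algorithmic}[1]
\State Give every label $\theta$ the weight $\mu(\theta)=n^{-3}$.
\For{each request $\cK$}
  \State Let $R=\bigcup_{F\in\cK}R(F)$.
  \State \textbf{while} $\mu(R)<1$ \textbf{do} double the weight of every label in $R$.
  \State Choose $F\in\cK$ that maximizes $\mu(R(F))$.
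  \State Apply Lemma~\ref{lem:split} to $R(F)$, and set the weights of the deleted labels to $0$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
\emph{Number of doublings.}
A vertex $v\in A_G(\cK)$ lies in a component of size at least two, so it has not been intervened on and its true label has not been deleted. By \eqref{eq:true}, each doubling made for $\cK$ doubles that label. A label starts at weight $n^{-3}$ and is doubled only while its weight is below $1$. So each $v$ belongs to $A_G(\cK)$ during at most $3\log_2n+1$ doublings. Since $c(A_G(\cK))\ge1$ at every doubling, the total number of doublings is at most
\[
L=c(V)\,(3\log_2n+1).
\]
The same argument shows that line 4 ends after $O(\log n)$ doublings for each request.

\medskip\noindent\emph{Number of interventions.}
Put $\tau=1/(80d)$ and
\[
\Phi=\sum_C\max\{\mu(C)-\tau,0\},
\]
where $C$ ranges over the current components and $\mu(C)$ is the weight of all labels located in $C$. Initially $\Phi\le1$. A doubling raises $\Phi$ by less than $1$. Deleting labels and refining components do not raise it.

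We claim that $\Phi$ drops by at least $\tau$ whenever the event in Lemma~\ref{lem:split} occurs. Here $m=\mu(R(F))\ge1/d=80\tau$. Let $C(F)$ split into $C_1,C_2,\dots$, let $\delta$ be the deleted weight, and let $m_i$ be the remaining weight of $R(F)$ in $C_i$. Then $\delta+\sum_im_i=m$, and the drop is at least
\[
\delta+\sum_i\min\{\mu(C_i),\tau\}-\tau\;\ge\;\delta+\sum_i\min\{m_i,\tau\}-\tau .
\]
If all $m_i<\tau$, the right side is $m-\tau\ge\tau$. Suppose instead that some $m_j\ge\tau$. Since $\delta+\sum_{i\ne j}m_i\ge m/80\ge\tau$, we have $\delta+\sum_{i\ne j}\min\{m_i,\tau\}\ge\tau$, and the claim follows again.

The event therefore occurs at most $(1+L)/\tau$ times in every run. Given the history, it occurs with probability at least $1/4$ at each request. So the expected number of requests is at most $320d(1+L)$. This proves the theorem, because $c(V)\ge1$ if any request is issued.
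\end{proof}

\section{Algorithm for Arbitrary Questions}\label{sec:search}

It remains to turn an unanswered question into a short request.

\begin{definition}[Witness]
A request $\cK$ is a \emph{witness} for $f$ if, for every $G$ in the current class, some $G'$ in the current class has $f(G')\ne f(G)$ and $D(G,G')\subseteq A_G(\cK)$.
\end{definition}

Whether $\cK$ is a witness depends only on the current class, which the algorithm knows.

\begin{lemma}[Patching]\label{lem:patch}
Let $G$ and $\hat G$ be in the current class, let $\cK$ be a request, and put $A=A_G(\cK)$. Let $G'$ agree with $\hat G$ on the edges with both ends in $A$, and with $G$ on all other edges. Then $G'$ is in the current class and $D(G,G')\subseteq A$. Moreover, for $u$ in a component $C$, we have $\Pa_{G'}(u)=\Pa_{\hat G}(u)$ if $C=\{u\}$ or if $\Fa_{\hat G}(u)\cap C\subseteq A$.
\end{lemma}

\begin{proof}
The three graphs agree on the edges between components. Within a component $C$, the set $A\cap C$ is closed under taking parents in $G$. So all edges between $A\cap C$ and $C\setminus A$ point away from $A$, in $G$ and in $G'$. Hence $G'[C]$ is acyclic. In $G'[C]$, a vertex $u\notin A$ has parent set $\Pa_G(u)\cap C$, and a vertex $u\in A$ has parent set $\Pa_{\hat G}(u)\cap A\cap C$. Both are cliques, so $G'$ is in the current class by Proposition~\ref{prop:ess}(b). The other claims follow from these formulas.
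\end{proof}

The two constructions below adapt the certificate argument and the maximal monomial argument for Boolean functions \cite{BdW02,Mid04}.

\begin{lemma}[Small witnesses]\label{lem:witness}
If $f$ is not constant on the current class, then it has a witness with at most $\min\{2\nu(f),\sigma(f)^2\}$ cliques.
\end{lemma}

\begin{proof}
Let $I$ be the set of intervened vertices, and let $C(u)$ be the component of $u$.

\medskip\noindent\emph{The bound $2\nu(f)$.}
Take $\hat G_1,\hat G_2$ in the current class with different answers. Let $U_j$ be a smallest set that verifies $f$ at $\hat G_j$, and put
\[
\cK=\{\Fa_{\hat G_j}(u)\cap C(u):\ j\in\{1,2\},\ u\in U_j,\ |C(u)|\ge2\}.
\]
Given $G$ in the current class, choose $j$ with $f(\hat G_j)\ne f(G)$. Lemma~\ref{lem:patch} gives $G'$ with $D(G,G')\subseteq A_G(\cK)$ that has the same parent sets as $\hat G_j$ on $U_j$. Thus $f(G')=f(\hat G_j)\ne f(G)$.

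\medskip\noindent\emph{The bound $\sigma(f)^2$.}
Let $g$ be the indicator of one value that $f$ takes on the current class. Then $g$ is not constant on that class, and $\sigma(g)\le\sigma(f)$. Choose $\hat G$ in the current class and pairwise disjoint covered edges $e_1,\dots,e_m$ of $\hat G$, with no endpoint in $I$, such that
\[
\partial g(\hat G;e_1,\dots,e_m)\ne0
\]
and $m$ is as large as possible. By Proposition~\ref{prop:chick}, the current class is connected under reversals of covered edges that avoid $I$, so $m\ge1$. By Lemma~\ref{lem:vanish}, $m\le\sigma(f)^2$.

Write $e_i=u_i\to v_i$, and let $U$ be the set of all their endpoints. Reversing $e_i$ stays in the current class, so $u_i\in C(v_i)$. Let $\cK$ consist of the $m$ cliques $\Fa_{\hat G}(v_i)\cap C(v_i)$. Note that $\Fa_{\hat G}(u_i)\subseteq\Fa_{\hat G}(v_i)$. Given $G$ in the current class, Lemma~\ref{lem:patch} therefore gives $G'$ with $D(G,G')\subseteq A_G(\cK)$ that has the same parent sets as $\hat G$ on $U$.

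Transform $\hat G$ into $G'$ as in Proposition~\ref{prop:chick}. Every reversed edge $e$ avoids $U\cup I$. So each intermediate DAG $J$ is in the current class, and the $e_i$ remain covered in it. By the maximality of $m$,
\[
\partial g(J^e;e_1,\dots,e_m)-\partial g(J;e_1,\dots,e_m)=\partial g(J;e_1,\dots,e_m,e)=0 .
\]
Hence $\partial g(G';e_1,\dots,e_m)\ne0$. So $g$ takes both values on the DAGs obtained from $G'$ by reversing some of the $e_i$. One of them, say $G''$, has $f(G'')\ne f(G)$. Finally, $D(G,G'')\subseteq D(G,G')\cup U\subseteq A_G(\cK)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
While some $f_i$ is not constant on the current class, send a witness for $f_i$ with at most $d$ cliques to Algorithm~\ref{alg:online}. When all the $f_i$ are constant, output their values. The output is correct because $G$ is in the current class.

Let $c$ attain $\nu^*(G,f)$. For each request $\cK$ there is $G'$ with $f(G')\ne f(G)$ and $D(G,G')\subseteq A_G(\cK)$. Hence $c(A_G(\cK))\ge1$, and Theorem~\ref{thm:online} gives the bound. The last statement is the case $m=1$.
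\end{proof}

\section{From Sensitivity to Verification}\label{sec:sens}

Fix a nonconstant question $f$ and a DAG $G$. Put $d=\sigma(f)^2$, which is at least $1$ by Proposition~\ref{prop:chick}. Let $g(G')$ be the indicator of $f(G')\ne f(G)$.

For a family $\cX$ of pairwise disjoint, nonempty, connected moves at $G$, let $g(\cX)$ be the value of $g$ after all of them are applied. M\"obius inversion and Lemma~\ref{lem:vanish} give
\begin{equation}\label{eq:mobius}
g(\cX)=\sum_{\cS\subseteq\cX,\ 1\le|\cS|\le d}\partial g(G;\cS),
\qquad\text{where }|\partial g(G;\cS)|\le2^d .
\end{equation}
A \emph{block} is an inclusion-minimal such family $M$ with $g(M)=1$. Let $V(M)$ be the set of vertices of its moves. A block has $\partial g(G;M)=1$, so it contains at most $d$ moves.

By Lemma~\ref{lem:moves}, each $V(M)$ is a set $D(G,G')$ with $f(G')\ne f(G)$, and every such set contains some $V(M)$. So $\nu(G,f)$ and $\nu^*(G,f)$ are the integral and fractional hitting numbers of the sets $V(M)$.

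Overlapping moves cannot in general be applied together, which is the main difference from the cube. The next lemma lets us detect an overlap at a single vertex. Fix a topological order of $G$, and write $\tp(X)=\tp(V(X))$.

\begin{lemma}[Overlapping moves]\label{lem:top}
Let $X$ and $Y$ be connected moves at $G$ that share a vertex. If $\tp(X)$ is no later than $\tp(Y)$, then $\tp(Y)\in V(X)$.
\end{lemma}

\begin{proof}
Let $b=\tp(Y)$, and suppose that $b\notin V(X)$. Then $\tp(X)\notin\Des[b]$, while the shared vertex lies in $\Des[b]$. So some edge of $X$ joins $\Des[b]$ to its complement. The vertex $b$ has the same parents in $G$ and $G^X$, and hence the same descendants by Lemma~\ref{lem:moral}(a). That edge therefore points into $\Des[b]$ in both DAGs, although it was reversed. This is a contradiction.
\end{proof}

The next proof uses Markov's inequality for polynomials, as Nisan and Szegedy \cite{NS94} did for block sensitivity. A fractional version on the cube is due to Kulkarni and Tal \cite{KT16}. Here overlaps force us to work with an entire function in place of a polynomial.

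\begin{lemma}[Fractional verification]\label{lem:frac}
$\nu^*(G,f)=O(d^2\log(2d))$.
\end{lemma}

\begin{proof}
By linear programming duality, there are weights $w_M\ge0$ on the blocks with total $W=\nu^*(G,f)$ such that $\sum_{M:\,v\in V(M)}w_M\le1$ for every vertex $v$. We may assume that $W\ge2(d^2+1)$.

For $p\ge0$, select each block $M$ independently with probability $1-e^{-pw_M}$. A pair $(M,X)$ with $X\in M$ \emph{survives} if $M$ is selected and no other selected block $M'$ has $\tp(X)\in V(M')$. By Lemma~\ref{lem:top}, the moves of distinct surviving pairs are disjoint. Let $q(p)\in[0,1]$ be the expected value of $g$ on this family of moves. The value is $0$ if no block is selected and $1$ if exactly one is. Hence $q(p)=Wp+O(p^2)$ as $p\to0$, and $q'(0)=W$.

By \eqref{eq:mobius}, $q(p)=\sum_{\cS}\partial g(G;\cS)\,\pi_\cS(p)$. Here $\cS$ ranges over the nonempty sets of at most $d$ pairs that can survive together, and $\pi_\cS(p)$ is the probability that they all do. Let $T$ be the set of blocks occurring in $\cS$. Let $T'$ be the set of other blocks $M$ for which $V(M)$ contains the top of a move in $\cS$. Then
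\[
\pi_\cS(p)=\prod_{M\in T}(1-e^{-pw_M})\prod_{M\in T'}e^{-pw_M},
\]
so $q$ extends to an entire function. Each block in $T\cup T'$ contains one of at most $d$ tops, so these blocks have total weight at most $d$. As $|1-e^{-\zeta}|\le|\zeta|e^{|\zeta|}$, every complex $p$ satisfies
\[
|\pi_\cS(p)|\le e^{d|p|}\prod_{M\in T}|p|\,w_M .
\]
A set $T$ of at most $d$ blocks supplies at most $d^2$ pairs, so it arises from at most $(d^2+1)^d$ sets $\cS$. Also $\sum_{|T|\le d}\prod_{M\in T}|p|w_M\le(1+|p|W)^d$. Therefore
\[
|q(p)|\le\Big(2(d^2+1)\,(1+|p|W)\,e^{|p|}\Big)^d .
\]

Put $\rho=\ln W$. On the disc $|p|\le\rho$ we get $|q(p)|\le W^{4d}$. By Cauchy's estimate, the $j$th Taylor coefficient of $q$ at $0$ has absolute value at most $W^{4d}\rho^{-j}$. The Taylor polynomial of degree $k=\lceil4d\log_2W\rceil$ therefore differs from $q$ by at most $W^{4d}2^{-k}\le1$ on $[0,\rho/2]$. So it is bounded by $2$ on this interval, and its derivative at $0$ is $W$.

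Markov's inequality states that a polynomial of degree $k$ bounded by $b$ on an interval of length $\ell$ has derivative at most $2k^2b/\ell$ there. Thus $W\le8k^2/\rho=O(d^2\log W)$, which gives $W=O(d^2\log(2d))$.
\end{proof}

The rounding step follows Alon's argument for piercing $d$-intervals \cite{Alo98}.

\begin{lemma}[Rounding]\label{lem:round}
$\nu(G,f)\le d\cdot\nu^*(G,f)$.
\end{lemma}

\begin{proof}
Let $c$ attain $\nu^*(G,f)$. Every block contains a move $X$ with $c(V(X))\ge1/d$; call such moves heavy. Start with $U=\varnothing$. While some heavy move avoids $U$, choose one whose top is latest, and add that top to $U$. The final set meets every $V(M)$. By Lemma~\ref{lem:top}, the chosen moves are pairwise disjoint, so there are at most $d\cdot c(V)$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:frac} gives $\nu^*(G,f)=O(\sigma^4\log(2\sigma))$ for every $G$. The two upper bounds now follow from Theorem~\ref{thm:search} and Lemma~\ref{lem:round}.

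For the lower bounds, take $G$ and edges $e_1,\dots,e_\sigma$ that attain the sensitivity. A verifying set at $G$ contains an endpoint of each $e_i$, so $\nu(f)\ge\sigma$. With the same coins, an algorithm behaves identically on $G$ and $G^{e_i}$ until it intervenes on an endpoint of $e_i$. If its error is at most $1/3$, it must make such an intervention on $G$ with probability at least $1/3$. Summing over the disjoint edges gives $\opt_{1/3}(f)\ge\sigma/3$.
\end{proof}

\section{Discussion}

To decide whether a causal question can be answered with few interventions, it is enough to examine how its answer reacts to reversals of single covered edges. The criterion is the same for interventions on up to $k$ vertices, apart from a factor $k$, since such an intervention orients no more than $k$ atomic ones.

\medskip\noindent\textbf{Limitations and Future Work.}
Theorems~\ref{thm:main} and~\ref{thm:search} bound the number of interventions. The separator runs in polynomial time, but finding a witness for an arbitrary question may take exponential time. The best exponent in the search bound of Theorem~\ref{thm:main} lies between $3$ and $6$, and we do not determine it. Our questions have one correct answer for each DAG, so tasks with several acceptable answers are not characterized. We also do not treat latent variables or finite samples.

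\begin{thebibliography}{SKDV15}

\bibitem[AAA+09]{AAA09}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor.
The online set cover problem.
\emph{SIAM Journal on Computing}, 39(2), 2009.

\bibitem[Alo98]{Alo98}
N.~Alon.
Piercing $d$-intervals.
\emph{Discrete \& Computational Geometry}, 19, 1998.

\bibitem[BdW02]{BdW02}
H.~Buhrman and R.~de~Wolf.
Complexity measures and decision tree complexity: a survey.
\emph{Theoretical Computer Science}, 288(1), 2002.

\bibitem[BHT17]{BHT17}
S.~Ben-David, P.~Hatami, and A.~Tal.
Low-sensitivity functions from unambiguous certificates.
In \emph{ITCS}, 2017.

\bibitem[Chi95]{Chi95}
D.~M. Chickering.
A transformational characterization of equivalent Bayesian network structures.
In \emph{UAI}, 1995.

\bibitem[CS23]{CS23}
D.~Choo and K.~Shiragur.
Subset verification and search algorithms for causal DAGs.
In \emph{AISTATS}, 2023. arXiv:2301.03180.

\bibitem[CSB22]{CSB22}
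D.~Choo, K.~Shiragur, and A.~Bhattacharyya.
Verification and search algorithms for causal DAGs.
In \emph{NeurIPS}, 2022. arXiv:2206.15374.

\bibitem[DFL+21]{DFL21}
N.~Dafni, Y.~Filmus, N.~Lifshitz, N.~Lindzey, and M.~Vinyals.
Complexity measures on the symmetric group and beyond.
In \emph{ITCS}, 2021. arXiv:2010.07405.

\bibitem[HB12]{HB12}
A.~Hauser and P.~B\"uhlmann.
Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs.
\emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem[HMM22]{HMM22}
I.~Hu, D.~van Melkebeek, and A.~Morgan.
Lower bound techniques in the comparison-query model and inversion minimization on trees.
arXiv:2211.12441, 2022.

\bibitem[Hua19]{Hua19}
H.~Huang.
Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture.
\emph{Annals of Mathematics}, 190(3), 2019.

\bibitem[JK10]{JK10}
R.~Jain and H.~Klauck.
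The partition bound for classical communication complexity and query complexity.
In \emph{CCC}, 2010.

\bibitem[KT16]{KT16}
R.~Kulkarni and A.~Tal.
On fractional block sensitivity.
\emph{Chicago Journal of Theoretical Computer Science}, 2016.

\bibitem[Mid04]{Mid04}
G.~Midrij\=anis.
Exact quantum query complexity for total Boolean functions.
arXiv:quant-ph/0403168, 2004.

\bibitem[NS94]{NS94}
N.~Nisan and M.~Szegedy.
On the degree of Boolean functions as real polynomials.
\emph{Computational Complexity}, 4, 1994.

\bibitem[SKDV15]{SKDV15}
K.~Shanmugam, M.~Kocaoglu, A.~G. Dimakis, and S.~Vishwanath.
Learning causal graphs with small interventions.
In \emph{NeurIPS}, 2015.

\bibitem[SMG+20]{SMG20}
C.~Squires, S.~Magliacane, K.~Greenewald, D.~Katz, M.~Kocaoglu, and K.~Shanmugam.
Active structure learning of causal DAGs via directed clique trees.
In \emph{NeurIPS}, 2020.

\bibitem[SZU23]{SZU23}
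K.~Shiragur, J.~Zhang, and C.~Uhler.
Meek separators and their applications in targeted causal discovery.
In \emph{NeurIPS}, 2023. arXiv:2310.20075.

\bibitem[ZSU21]{ZSU21}
J.~Zhang, C.~Squires, and C.~Uhler.
Matching a desired causal state via shift interventions.
In \emph{NeurIPS}, 2021. arXiv:2107.01850.

\end{thebibliography}

\appendix

\section{Remaining Proofs for Preliminaries}\label{app:prelim}

\subsection{Proof for Lemma~\ref{lem:moral}}

(a) Let $y\notin\Des[v]$ be adjacent to $x\in\Des[v]$. Then $y\to x$. If $x\ne v$, then $x$ has a parent in $\Des[v]$, and this parent is adjacent to $y$ by morality. Repeating the argument, we reach $y\to v$. So $N(\Des[v])=\Pa(v)$. Since $\Des[v]$ is connected, (a) follows.

(b) Let $s$ be the first vertex of $S$ in a topological order. Then $S$ avoids $\Pa(s)$, so $S\subseteq\Des[s]$ by (a). Uniqueness follows from acyclicity.

(c) Let $a,b\in\Anc[v]$ with $b\notin\Des[a]$. The connected set $\Des[b]$ meets $\Des[a]$ without lying in it. By (a) it meets $\Pa(a)$, so $a\in\Des[b]$. Thus ancestry defines a forest, whose trees are the connected components of $H$ by (b). The forest parent $w$ of $u$ is the last ancestor of $u$, so it is a parent of $u$. Every other parent of $u$ is adjacent to $w$ and precedes it. \qed

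\subsection{Proof for Lemma~\ref{lem:moves}}

Order each move as in Proposition~\ref{prop:chick}. Whether an edge is covered depends only on the parent sets of its endpoints, so it is unaffected by reversing an edge disjoint from it. Concatenating the sequences of disjoint moves therefore gives a sequence of covered reversals. So does restricting the sequence of a move to one of its connected components. \qed

\subsection{Proof for Lemma~\ref{lem:vanish}}

First let each $X_i$ be a single edge. These edges are covered in all $2^m$ DAGs obtained by reversing some of them. So $g$ restricts to a Boolean function of $m$ bits with sensitivity at most $\sigma(g)$. The mixed difference is the coefficient of its monomial of degree $m$, which is zero by Proposition~\ref{prop:huang}.

In general, list $X_i$ as $e_{i,1},e_{i,2},\dots$ according to Proposition~\ref{prop:chick}, and let $X_{i,j}$ be the move formed by the edges before $e_{i,j}$. Telescoping in each of the $m$ coordinates gives
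\[
\partial g(G;X_1,\dots,X_m)=\sum_{j_1,\dots,j_m}\partial g\big(G^{X_{1,j_1}\cup\dots\cup X_{m,j_m}};\,e_{1,j_1},\dots,e_{m,j_m}\big).
\]
In each term the $m$ edges are disjoint and covered in the base DAG, so each term is zero. \qed

\section{Remaining Proofs for Lower Bounds}\label{app:lower}

For a Boolean function $h$, let $s(h)$ be its sensitivity and $\mathrm{C}(h)$ its certificate complexity. Let $\overline{\mathrm{R}}(h)$ be the least worst-case expected number of bit queries that computes $h$ with error at most $1/3$. By truncation and repetition, $\overline{\mathrm{R}}(h)$ is within a constant factor of the usual bounded-error query complexity.

\begin{lemma}\label{lem:lift}
For every $h:\{0,1\}^m\to\{0,1\}$ and every integer $\ell\ge2$, there is a question $f$ on $2m\ell$ vertices with $\sigma(f)=s(h)$, $\nu(f)\le \mathrm{C}(h)$ and $\opt_{1/3}(f)\ge\overline{\mathrm{R}}(h)\log_3\ell$.
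\end{lemma}

\begin{proof}
Let $\cM$ be the set of moral orientations of $m$ disjoint paths, each with vertices $1,\dots,2\ell$. Each path is oriented away from an arbitrary source. Let $b_i$ be the parity of the source of path $i$, and put $f=h(b_1,\dots,b_m)$. The covered edges of a path are those at its source, and reversing one flips $b_i$. Hence $\sigma(f)=s(h)$. Intervening on the source verifies $b_i$, so $\nu(f)\le\mathrm{C}(h)$.

An algorithm for $f$ gives one for $h$ as follows. On input $b$, draw $j_1,\dots,j_m$ independently and uniformly from $[\ell]$, and place the source of path $i$ at $2j_i-b_i$. The outcome of an intervention on path $i$ outside the pair $\{2j_i-1,2j_i\}$ does not depend on $b_i$. So we query $b_i$ only when this pair is hit. Consequently, for some $b$, the number $N$ of pairs hit satisfies $\E[N]\ge\overline{\mathrm{R}}(h)$.

Fix this $b$ and the coins of the algorithm. Record for each intervention whether it falls to the left of the pair, inside it, or to its right. These records determine the outcomes, so the run is a ternary decision tree on $(j_1,\dots,j_m)$. A leaf at which $N$ pairs have been hit fixes $N$ of the $j_i$, so it has probability at most $\ell^{-N}$. The entropy of the leaf is therefore at least $\E[N]\log\ell$. It is also at most $\log3$ times the expected depth. Averaging over the coins completes the proof.
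\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h$ be the AND of $k$ disjoint ORs of $k$ bits each. Then $\mathrm{C}(h)=k$, and $\overline{\mathrm{R}}(h)=\Omega(k^2)$ by \cite{JK10}. Apply Lemma~\ref{lem:lift} with $\ell=\lfloor n/(2k^2)\rfloor$, and pad with isolated vertices. Since $k\le n^{1/3}$, we have $\log\ell=\Omega(\log n)$.

For the second claim, Ben-David, Hatami and Tal \cite{BHT17} give functions of unbounded sensitivity with $\overline{\mathrm{R}}(h)\ge s(h)^{3-o(1)}$. Apply the lemma to them with $\ell=m$.
\end{proof}

\section{Remaining Proofs for Applications}\label{app:apps}

In this appendix $\cM$ is the original class, which may have v-structures.

\subsection{Proof for Corollary~\ref{cor:effects}}

By Theorem~\ref{thm:search}, it suffices to show that each item in the list has verification number at most $r$.

An edge is oriented by intervening on one of its endpoints. Next, intervene on $u$. By Proposition~\ref{prop:ess}(c), a component other than $\{u\}$ meets $\Des(u)$ exactly when it has an outside parent in $\Des[u]$, and then it lies in $\Des(u)$. By induction along the order of the components, $\Des(u)$ is determined. Finally, $P(\,\cdot\mid\mathrm{do}(x_S))$ is obtained by dividing $P$ by $\prod_{v\in S}P(v\mid\Pa(v))$. So it is determined by the parent sets of the vertices in $S$.

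For the running time in subset search, let $uv$ be a target edge that is still undirected. Then $\{\{u,v\}\}$ is a witness: apply Lemma~\ref{lem:patch} with a DAG $\hat G$ that orients this edge differently from $G$. \qed

\subsection{Proof for Corollary~\ref{cor:match}}

\emph{Joint matching.}
Both $P$ and $Q$ factorize according to every member of $\cM$. Let $f_v(G)=\Pa_G(v)$ if $v\in I^*(G)$, and $f_v(G)=\bot$ otherwise. This depends only on $\Pa_G(v)$, so $\nu(f_v)\le1$. The tuple $f=(f_v)_{v\in V}$ determines the matching intervention. By Theorem~\ref{thm:search}, it suffices to show that $I^*=I^*(G)$ verifies $f$ at $G$.

Let $G'\in\cM$ have the same parent sets as $G$ on $I^*$. Factorizing first along $G$ and then along $G'$ gives
\[
Q=P\cdot\prod_{v\in I^*}\frac{Q(v\mid\Pa_G(v))}{P(v\mid\Pa_G(v))}
=\prod_{v\in I^*}Q(v\mid\Pa_{G'}(v))\prod_{v\notin I^*}P(v\mid\Pa_{G'}(v)).
\]
The factors on the right are thus the conditionals of $Q$ along $G'$. Hence $I^*(G')=I^*$ and $f(G')=f(G)$.

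\medskip\noindent\emph{Marginal matching.}
The decision at a vertex depends only on what was done at its ancestors, so the matching intervention does not depend on the topological order used. Scan the current components in the order of Proposition~\ref{prop:ess}(a). On reaching a component $C$, we will already know the matching intervention on all earlier components, and hence their joint law under it.

Compute the marginals that the vertices of $C$ would have if none of them were changed. This requires only the conditional law under $P$ of $C$ given its outside parents, which does not depend on the orientation inside $C$. There are three cases.
\begin{itemize}
\item If all these marginals are acceptable, then no vertex of $C$ is changed, by induction along the true order in $C$. Continue the scan.
\item If $C=\{v\}$ and its marginal is unacceptable, then $\Pa(v)$ is known. Apply the rule and continue.
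\item Otherwise $|C|\ge2$ and some $v\in C$ has an unacceptable marginal. Send $\cK=\{\{v\}\}$ to Algorithm~\ref{alg:online} and restart the scan.
\end{itemize}
In the last case $I^*$ meets $A_G(\cK)=\Anc_G[v]\cap C$. Indeed, if it did not, then $v$ would keep its unacceptable marginal under the matching intervention. So Theorem~\ref{thm:online} applies with $d=1$ and with $c$ the indicator of $I^*$. After $O(|I^*|\log n)$ expected interventions the scan completes, and it then yields the matching intervention. \qed

\end{document}
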